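# A Short Proof that Real Time One Counter Automata Can Be Learned from Their Behavior Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the learning theorem of Fahmy and Roos for deterministic real time one counter automata (ROCA) with resets. Let $B_n$ be the part of the minimal automaton of a ROCA language that lies within distance $n$ of the initial state. If $n$ exceeds a threshold that depends on the language, and $B_n$ has at most $cn$ states for a constant $c$, then a ROCA for the language can be computed from $B_n$ in $O(n^2)$ steps. The original bound was $O(n^2\log n)$.

The proof uses four elementary lemmas and no outside result. It does not need the repetitive structure of the minimal automaton, which we prove separately. The ROCA may represent one state by several configurations, and we show that this cannot be avoided.

## 1 Introduction

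We prove that a ROCA for a language $L$ can be computed efficiently from any sufficiently deep initial segment $B_n$ of the minimal automaton of $L$, called its behavior graph. For a fixed alphabet and a segment with $O(n)$ states, the computation takes $O(n^2)$ steps (Theorem 4.1).

Suppose, as Fahmy and Roos do [FR95], that a teacher selects a large enough $n$ and that Angluin's algorithm [Ang87] obtains $B_n$ in $h(n,m)$ steps, where $m$ bounds the length of the counterexamples. Then $L$ is learned in $O(h(n,m)+n^2)$ steps. This is their main theorem with a logarithmic factor removed.

They also describe the output as giving each state of the behavior graph a single control state and counter value. In that literal form the claim is false (Proposition 3.1), so we allow a state several representations. The class of languages and the model of the output are unchanged.

Work on learning one counter languages goes back to Berman and Roos [BR87]. The argument of [FR95] rests on the ultimate periodicity of the behavior graph. Bruyère, Pérez and Staquet [BPS22] report that they could not reconstruct it. Building on Neider and Löding [NL10], they prove periodicity for a different graph, in which counter values are visible.

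The closest work is that of Mathew, Penelle and Sreejith [MPS25], who learn these automata in polynomial time from membership queries and shortest counterexamples. From [FR95] we take the parallel search from the states reached by strings $xy^k$. From [MPS25] we take the plan of trying many such sequences under a size limit, storing an initial segment in the finite control, and simulating bounded counter steps by unit steps.

The simplification is that our search retains *every* sequence reachable by a short string, and only afterwards tests whether the set is closed. One arbitrary rising loop on the way to a deep state then suffices to represent that state. This removes the periodicity lemmas of [FR95]. It also removes the factorization of lexicographically least strings and the separate treatment of states missed by the search in [MPS25].

As in [FR95], the main theorem only asserts that a threshold for $n$ exists. A theorem of Böhm, Göller and Jančar [BGJ13] shows in addition that our threshold is polynomial in the number of control states, and the theorem of [MPS25] then follows (Corollary 4.1). The polynomials have large degree, and we make no claim of practicality.

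Section 2 explains the method on an example. Section 3 gives definitions and two facts about runs, and Section 4 gives the algorithm. The main theorem depends only on Lemmas 3.1, 3.2, 4.1 and 4.2. The Appendix proves the periodicity statement of [FR95].

## 2 The Learning Algorithm

Consider the language
$$L=\{\mathtt a^i\,\mathtt 1\,\mathtt c^i\,\#\mid i\ge0\}\ \cup\ \{\mathtt a^i\,\mathtt 2\,\mathtt c^{2i}\,\#\mid i\ge 0\}.$$
A ROCA accepts it by counting the $\mathtt a$'s and then decrementing at every $\mathtt c$, or at every second $\mathtt c$. In the behavior graph, let $U_i$ be the state reached by $\mathtt a^i$, and let $V_j$ be the state that accepts only $\mathtt c^j\#$. Arrange these states in four *columns* indexed by $k$:
$$(U_k),\qquad (V_k),\qquad (V_{2k}),\qquad (V_{2k+1}).$$

Apart from the first few entries, each letter maps each column to a shifted column or to a single state. For example, $\mathtt a$ raises the index in the first column, and $\mathtt 2$ maps the first column to the third. The letter $\mathtt c$ maps the third column to the fourth and lowers the index.

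A machine can therefore keep the name of a column in its control and the index in its counter. The finitely many exceptions go into the control. The columns overlap, but the machine never needs to know where.

The learner looks for such columns in $B_n$. It starts from the states reached by $x,xy,xy^2,\dots$ and applies all short strings to them in parallel. It keeps the resulting set of columns if the set is small and behaves as above. It stops when the kept columns contain every state at a chosen depth.

## 3 Definitions and Properties of Real Time One Counter Automata

### 3.1 The Automata

A ROCA $A$ over $\Sigma$ has a set of $q$ control states, one of them initial and some of them final, and a counter that starts at $0$. A step reads one letter. The letter, the control state and whether the counter is zero determine the next control state and one instruction: increment, decrement, do nothing, or reset to zero. Acceptance is by final control state. By adding a rejecting sink, we may assume that all transitions are defined and that zero is never decremented.

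A *configuration* is a pair $(p,i)$ of a control state and a counter value, and $L(p,i)$ is the language accepted from it. Two configurations are *equivalent* if they accept the same language. Runs start at the initial configuration unless stated otherwise.

Let $G$ be the graph on the control states whose edges are the transitions for a nonzero counter, resets excluded. The *weight* of a path in $G$ is its total counter change. A run follows such a path from any starting value for which the counter is positive before each step.

### 3.2 The Behavior Graph

Let $A$ accept $L$. The *behavior graph* $B$ has the states $[w]=\{v\mid wv\in L\}$ and the transitions $[w]\cdot\sigma=[w\sigma]$. Its initial state is $[\varepsilon]$, and $[w]$ is final if $w\in L$. If $w$ leads $A$ to $(p,i)$, then $[w]=L(p,i)$.

The *depth* of a state is the length of a shortest string leading to it. The segment $B_n$ consists of the states of depth at most $n$ and the transitions among them. It has at most $q(n+1)$ states.

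### 3.3 Two Facts about Runs

Both facts are standard pumping arguments in the manner of Valiant and Paterson [VP75]. For the second, compare [MPS25, Lemma 4].

**Lemma 3.1** Let $g\ge1$, and let $w$ lead to $(p',\ell)$ with $\ell\ge g+q$. Then there are a factorization $w=xyv$, a control state $p$, and integers $g\le i<i+d\le g+q$ such that:

- $yv$ labels a path of $G$ from $p$;
- for all $k\ge0$, the string $xy^k$ leads to $(p,i+kd)$ and $xy^{k+1}v$ leads to $(p',\ell+kd)$.

**Proof.** The run visits each of the counter values $g,\dots,g+q$, and after its last visit to one of them it stays above that value. Two of these last visits have the same control state. Call them $(p,i)$ and $(p,i+d)$, and let $x$ and $xy$ be the prefixes leading to them. After $x$ the counter is never zero, so that part of the run has no reset and can be repeated at any greater height. ∎

**Lemma 3.2** If $w$ is a shortest string leading to $[w]$, and $w$ leads $A$ to counter value $\ell$, then $|w|<q(\ell+4q^2)$.

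**Proof.** No shorter string leads to the same configuration, so no configuration repeats in the run. It therefore suffices to show that the counter never exceeds $\ell+2q^2+1$. Suppose that it does at time $\tau$.

For each $i$ with $\ell<i\le\ell+2q^2+1$, take the last time before $\tau$ and the first time after $\tau$ at which the counter is at most $i$. Let $u_i$ be the factor read between these times. It starts at value $i$, and it ends either at value $i$ or with a reset.

Label $i$ by the control states at these two times and by the kind of ending. There are $2q^2$ labels, so some $i<i'$ have the same label. The factor $u_{i'}$ is shorter than $u_i$. Read in place of $u_i$, it finds the counter positive before each step and ends in the same configuration as $u_i$. This shortens $w$, a contradiction. ∎

### 3.4 The Repetitive Structure of the Behavior Graph

The two results of this subsection are not used in Section 4. The first is the structure theorem stated in Section 3.6 of [FR95]. It is proved in the Appendix.

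Given $H$ and $K$, let the *$k$-th slice* be the graph of the reachable configurations with counter value in $[H+kK,\,H+(k+1)K]$, with the transitions among them. Let $\Gamma_k$ be its image in $B$ under $(p,i)\mapsto L(p,i)$.

**Theorem 3.1** For every ROCA there are $H,K\ge1$ such that $\Gamma_0,\Gamma_1,\dots$ are isomorphic, and are either all equal or pairwise distinct.

It does not follow that each state of $B$ can be given one control state and one counter value. Failures of this kind are known for quotients of other classes of infinite graphs [BCS96].

**Proposition 3.1** The behavior graph of the language in Section 2 is not isomorphic to the graph of reachable configurations of any ROCA.

**Proof.** Suppose it is, and let $v_j$ be the counter value of $V_j$. Only finitely many states have value zero, so for large $j$ no transition into $V_j$ is a reset. The transitions $U_i\to V_i$, $U_i\to V_{2i}$ and $V_{2i+1}\to V_{2i}$ then give $v_j\le v_{\lfloor j/2\rfloor}+3$ for large $j$. Thus the $j+1$ distinct states $V_0,\dots,V_j$ lie among $O(\log j)$ configurations, which is impossible. ∎

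## 4 Decomposing the Behavior Graph

### 4.1 Closed Sets of Columns

Fix integers $M\ge2$ and $T\ge M^8$, and put $R=4M^3$, so that $R\le T$. A *column* is a sequence $s=(s_0,\dots,s_T)$ of states of $B$.

**Definition 4.1** A finite set $S$ of columns is *closed* if the entries of each column are all final or all nonfinal, and for each $s\in S$ and $\sigma\in\Sigma$ one of the following rules holds.

- *Constant rule:* $s_k\cdot\sigma$ does not depend on $k$.
- *Shift rule:* there are $t\in S$ and an integer $e$ with $|e|\le2M$ such that $s_k\cdot\sigma=t_{k+e}$ whenever $k$ and $k+e$ both lie in $[0,T]$.

An *address* of a state $b$ is a pair $(s,k)$ with $s\in S$, $0\le k<R$ and $s_k=b$.

A union of closed sets is closed, and so is a set consisting of one constant column.

### 4.2 From Columns to a ROCA

**Lemma 4.1** Let $S$ be closed. Suppose that the entries $s_0,\dots,s_{2M}$ of each $s\in S$ have depth less than $R$, and that every state of $B_R$ has an address. Then $S$ yields a ROCA with $R|S|$ control states that agrees with $L$ on all strings $w$ with $R(|w|+1)\le T$.

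**Proof.** Fix one rule for each $s$ and $\sigma$, and one address for each state of $B_R$. The machine holds a pair $(s,k)$ with $s\in S$ and $k\ge0$. It starts at the address of $[\varepsilon]$, and it accepts when the entries of $s$ are final. On reading $\sigma$ it moves

- to $(t,k+e)$, under a shift rule with $k+e\ge0$;
- to the address of $s_k\cdot\sigma$, under a shift rule with $k+e<0$;
- to the address of $s_0\cdot\sigma$, under a constant rule.

In the second case $k<2M$. So in the last two cases the target has depth at most $R$, and its address exists.

By induction on $|w|$, as long as $R(|w|+1)\le T$, the pair held after reading $w$ satisfies $k<R(|w|+1)$ and $s_k=[w]$. The machine is therefore correct on these strings.

To make it a ROCA, keep $s$ and $k\bmod R$ in the control and $\lfloor k/R\rfloor$ in the counter. A shift changes the counter by at most one. The condition $k+e<0$ can hold only when the counter is zero, and then the control knows $k$. A move to an address is a reset. ∎

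### 4.3 The Decomposition Algorithm

The input is $n$ and $B_n$. Put $T=\lfloor\sqrt n\rfloor$ and build a breadth first search tree of $B_n$. The labels of its paths from the root are the *tree strings*. Each is a shortest string leading to its state.

For $M=2,3,\dots$, as long as $M^8\le T$, perform the following stage with $R=4M^3$.

1. For every factorization $xy$ of every tree string of length at most $M^2$, compute
$$F(x,y)=\bigl\{\,([xy^kz])_{0\le k\le T}\ \bigm|\ z\in\Sigma^*,\ |z|\le M\,\bigr\}.$$
Do this by a breadth first search on columns, starting from $z=\varepsilon$. Abandon the search if it finds more than $M^2$ different columns.
2. Let $S$ be the union of the completed sets $F(x,y)$ that are closed. Add a constant column for each state of depth less than $R$.
3. If every state of depth $R$ has an address, output the ROCA of Lemma 4.1 and stop.

If no stage succeeds, report failure.

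The strings $xy^kz\sigma$ have length at most $M^2T+M+1\le n$, so all the work takes place inside $B_n$. For $k\le2M$ we have $|xy^kz|\le2M^3+M<R$, so Lemma 4.1 applies in Step 3.

**Lemma 4.2** If the algorithm reaches the stage $M=4q^2$, that stage succeeds.

**Proof.** Let $b$ be a state of depth $R$, and let its tree string $w$ lead $A$ to $(p',\ell)$. We find a set $F(x,y)$ that is small, is closed, and contains an address of $b$.

Lemma 3.2 gives $4M^3<q(\ell+M)$, so $3M<\ell\le R$. Apply Lemma 3.1 with $g=M+1$ to obtain $w=xyv$, a control state $p$, and $M<i<i+d\le2M$ with $d\le q$. The prefix $xy$ is a tree string, and Lemma 3.2 gives $|xy|<3qM\le M^2$. So Step 1 considers $F(x,y)$.

*The set is small.* Read a string $z$ with $|z|\le M+1$ from $(p,i+kd)$. Since $i>M$, the counter is positive before each step until a reset occurs. If a reset occurs, the run ends in a configuration that does not depend on $k$ and has counter value less than $|z|$. Otherwise $z$ labels a path of $G$ from $p$, with endpoint $p_z$ and weight $j_z$, and
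$$[xy^kz]=L(p_z,\ i+j_z+kd)\qquad\text{for all }k\ge0. \tag{1}$$
Hence $F(x,y)$ has at most $qM+q(2M+1)\le M^2$ columns. The entries of a column all come from one control state, so they are all final or all nonfinal.

*The set is closed.* For every path $u$ of $G$ from $p$, of any length, there is a path $z$ from $p$ with
$$|z|<M,\qquad p_z=p_u,\qquad j_z\equiv j_u\pmod d. \tag{2}$$
Indeed, a shortest path with the last two properties repeats no pair (control state, weight modulo $d$), and there are only $qd\le M$ such pairs.

Let $s$ be the column of a string $z'$ with $|z'|\le M$, and put $u=z'\sigma$. If $u$ causes a reset, the constant rule holds. Otherwise choose $z$ by (2) and let $t$ be its column. By (1), the shift rule holds with $e=(j_u-j_z)/d$, and $|e|\le|u|+|z|\le2M$.

*The set contains an address of $b$.* Apply (2) to the path $u=yv$, which has endpoint $p'$ and weight $\ell-i$. Since $0<i+j_z<3M<\ell\le R$, the integer $k=(\ell-i-j_z)/d$ satisfies $0\le k<R$. By (1), entry $k$ of the column of $z$ is $L(p',\ell)=b$. ∎

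### 4.4 Correctness and Complexity of the Learning Algorithm

**Theorem 4.1** Given $n\ge1$ and a segment $B_n$ with $N$ states, the algorithm stops within $O(|\Sigma|Nn)$ steps, with an absolute implied constant. For every ROCA language $L$ there is an $n_0$ such that, for all $n\ge n_0$, the output is a ROCA accepting $L$.

**Proof.** Stage $M$ considers $O(NM^2)$ pairs $(x,y)$. For each pair, the first column costs $O(M^2T)$ steps. After that, $O(|\Sigma|M^2)$ successor columns are each compared with $O(M^2)$ columns at $O(M)$ shifts. This makes $O(|\Sigma|NM^7T)$ steps for the stage, which also covers finding the addresses and writing the output. Summing over all $M$ with $M^8\le T$ gives $O(|\Sigma|NT^2)=O(|\Sigma|Nn)$.

Put $M_0=4q^2$. If $T\ge M_0^8$, then by Lemma 4.2 the algorithm succeeds at some stage $M\le M_0$. There are at most $q(M^2+1)$ tree strings of length at most $M^2$, so $|S|=O(qM^6)$. The output thus has at most $P(q)$ control states, for a polynomial $P$ that does not depend on $n$.

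Up to renaming, there are finitely many ROCAs over $\Sigma$ with at most $P(q)$ control states. Choose $\lambda$ so that each of them that does not accept $L$ errs on a string of length at most $\lambda$. By Lemma 4.1, the output makes no such error once $T\ge4M_0^3(\lambda+1)$. So we may take
$$n_0=\bigl(M_0^8+4M_0^3(\lambda+1)\bigr)^2. \qquad ∎$$

For a fixed alphabet and $N\le cn$, the decomposition takes $O(n^2)$ steps. If $B_n$ is obtained in $h(n,m)$ steps for some $n\ge n_0$, learning takes $O(h(n,m)+n^2)$ steps. This completes the proof of the main theorem.

To bound $n_0$ we use the following result [BGJ13, Theorem 2], in the form stated in [MPS25, Proposition 2]:

> There is a polynomial $f$ such that any two ROCAs with at most $k$ control states that accept different languages disagree on a string of length at most $f(k)$.

The second part of the next corollary is Theorem 1 of [MPS25].

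**Corollary 4.1** The threshold $n_0$ can be taken polynomial in $q$. With membership queries, and equivalence queries that return shortest counterexamples, a ROCA for $L$ can be learned in time polynomial in $q$ and $|\Sigma|$.

**Proof.** For the first part, take $\lambda=f(P(q)+q)$ above.

For the second, suppose first that $q$ is known, and let $n$ be this polynomial threshold. A state of depth at most $n+1$ is the language of a ROCA with $q(n+2)$ control states, obtained by keeping the counter's remainder modulo $n+2$ in the control and its quotient in the counter. So two distinct such states differ on a string of length at most $E=f(q(n+2))$.

Run Angluin's algorithm, in the version that adds all suffixes of each counterexample as experiments [MP95]. Stop when the hypothesis is correct on all strings of length at most $D=n+1+E$. The experiments have length at most $D$, so they do not separate $(p,i)$ from $(p,D)$ for $i\ge D$. The table therefore has at most $q(D+1)$ different rows. Each counterexample adds a state to the hypothesis, so this phase takes polynomial time.

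Two strings of length at most $n+1$ now lead to the same state of $B$ exactly when their hypothesis states agree on all strings of length at most $E$. Computing this relation by $E$ rounds of partition refinement gives $B_n$, and Theorem 4.1 applies.

If $q$ is unknown, try $q=1,2,\dots$. Cut each trial off at its time bound, and check any output with an equivalence query. ∎

## Appendix

For $i\ge|w|$, whether $w\in L(p,i)$ does not depend on $i$. Let $L(p,\infty)$ be the set of strings $w$ that are accepted for these $i$. Such limit languages, and the length of a shortest string separating a configuration from its limit, are used in [BGJ13] under the names special mode and independence level.

If $x$ labels a path of $G$ from $p$ to $r$, then
$$xv\in L(p,\infty)\iff v\in L(r,\infty). \tag{3}$$
Put $K=((q^2)!)^2$.

### Two Lemmas on Equivalence

**Lemma A.1** Let $j\ge q$. If $L(p,j+t)=\Lambda$ for infinitely many positive multiples $t$ of $q!$, then $L(p,j)=\Lambda$.

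**Proof.** Taking $t$ large shows that $\Lambda=L(p,\infty)$. Let $w$ be a string. Unless its run from $(p,j)$ counts down to zero before any reset, that run uses the same transitions from every larger value. In that case $w\in L(p,j)$ if and only if $w\in\Lambda$.

Otherwise two of the first visits to the values $q,\dots,0$ have the same control state. So $w=xyv$, where $xy$ is a path of $G$ and $y$ is a cycle of weight $-d$ with $1\le d\le q$. Fix one of the given $t$. The string $xy^{1+t/d}$ leads from $(p,j+t)$ to the same configuration as $xy$ does from $(p,j)$. Hence
$$w\in L(p,j)\iff xy^{1+t/d}v\in\Lambda\iff w\in\Lambda,$$
where the last step uses (3). ∎

**Lemma A.2** Let $i,j>2q^2$. If $L(p,i+t)=L(p',j+t)$ for infinitely many positive multiples $t$ of $K$, then $L(p,i)=L(p',j)$.

**Proof.** Read a string $w$ from $(p,i)$ and $(p',j)$ simultaneously. Stop when $w$ ends, a reset occurs, or one counter is $q^2$ below its starting value. Up to that point, the runs raised by $t$ use the same transitions. So if $w$ has ended, the two runs agree on $w$. In the other cases it suffices to show that some prefix of $w$ leads to equivalent configurations.

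*A reset occurs.* If both runs reset, they reach the same configurations as the raised runs, and these are equivalent. If only one resets, let $\Lambda$ be the language of its new configuration. The other run is at some $(r,j')$ with $j'>q^2$, and $L(r,j'+t)=\Lambda$ for all the given $t$. Lemma A.1 gives $L(r,j')=\Lambda$.

*A counter has dropped by $q^2$ without a reset.* The two control states have followed a path in the product of $G$ with itself, which has $q^2$ vertices. Deleting simple cycles leaves a path with fewer than $q^2$ edges. So some cycle $y$ through a visited pair, with $|y|\le q^2$, lowers one of the counters.

Let $(r,i')$ and $(r',j')$ be the configurations at that visit, so that $i',j'>q^2$. Let $-d$ and $-d'$ be the two weights of $y$. By symmetry we may assume $d\ge d'$ and $1\le d\le q^2$. Read $y^{t/d}$ from the equivalent configurations $(r,i'+t)$ and $(r',j'+t)$. Each copy of $y$ starts with both counters above $q^2$, so they stay positive, and we obtain
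$$L(r,i')=L\bigl(r',\ j'+(d-d')\,t/d\bigr)$$
for all the given $t$. If $d=d'$, this says that $L(r,i')=L(r',j')$. If $d>d'$, the same conclusion follows from Lemma A.1, because $q!$ divides $t/d$. ∎

### Proof of Theorem 3.1

Choose $H>2q^2$ so large that any two different limit languages differ on a string of length at most $H$. For control states $p,p'$ and $i,j\in[H,H+K]$, consider the statements

- $(p,i+kK)$ is reachable;
- $L(p,i+kK)=L(p',j+kK)$.

By Lemma 3.1 with $g=1$, if the first holds for $k$ then it holds for $k+1$. By Lemma A.2, if the second holds for infinitely many $k$ then it holds for all $k\ge0$. There are finitely many such statements, so after adding a multiple of $K$ to $H$, none of them depends on $k$.

Adding $kK$ to the counter is now an isomorphism from slice $0$ to slice $k$. It preserves final states, equivalence and inequivalence. It therefore induces an isomorphism from $\Gamma_0$ to $\Gamma_k$.

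For $i\ge H$, the language $L(p,i)$ agrees with $L(p,\infty)$ on strings of length at most $H$, and so determines $L(p,\infty)$. The length of a shortest string on which the two differ, or $\infty$ if there is none, thus depends only on the state $L(p,i)$ of $B$. Let $\mu_k$ be the minimum of this length over $\Gamma_k$, with $\min\emptyset=\infty$.

A string on which $L(p,i)$ and $L(p,\infty)$ differ must count down to zero before any reset. If its run starts in slice $k+1$, it visits slice $k$ after a nonempty prefix. By (3), the remaining suffix separates the configuration reached there from its limit. Hence $\mu_{k+1}<\infty$ implies $\mu_k<\mu_{k+1}$.

If every $\mu_k$ is finite, these numbers increase strictly, so the $\Gamma_k$ are pairwise distinct. Otherwise $\mu_k=\infty$ for all $k$ from some $k_0$ on. In those slices every $(p,i)$ maps to $L(p,\infty)$, whatever $i$ is. Replacing $H$ by $H+k_0K$ then makes all the images equal. ∎
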